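# Optimistic FTRL under Non-negative Weighted Regret: Pointwise Convergence with Two Players, Permanent Failure with Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Games with non-negative weighted regret include harmonic games and the main classes of zero-sum games. Optimistic mirror descent (OMD) is known to converge pointwise in such a game if it has finitely many Nash equilibria. We prove that in every two-player or polymatrix game of this class, both OMD and optimistic follow the regularized leader (OFTRL) converge pointwise to a Nash equilibrium. This needs no assumption on the equilibrium set, survives finite corruption, and covers optimistic multiplicative weights (OMWU). With three players, OFTRL can fail completely: in one game with non-negative regret, every iterate of OMWU has Nash gap at least a fixed constant, however small the learning rate. With seven players, the failure can occur from all but an arbitrarily small fraction of initializations, even though the equilibrium is unique. No other choice of regularizer restores the guarantee for all games of the class.

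## 1 Introduction

When do players who learn independently end up at a Nash equilibrium? Some structure is needed, since computing an equilibrium is PPAD-hard [DGP09]. Anagnostides et al. [APFS22] isolated a simple condition: along every sequence of play, the players' regrets have a non-negative sum. Zhou, Dong and Wang [ZDW25] allowed positive weights in this sum, which puts harmonic games and the main zero-sum classes under one condition. They showed that OMD with smooth regularizers then finds an $\epsilon$-approximate equilibrium in $O(1/\epsilon^2)$ rounds. It converges to a single equilibrium if there are only finitely many.

Two questions remain. The first is whether finiteness is needed, since it already fails in $2\times2$ games of the class. The second is whether the theory covers OFTRL, and in particular OMWU. The same guarantees are stated for OFTRL in [ZDW25], for regularizers that are both smooth and Legendre. On a simplex, the first property bounds the gradient and the second makes it unbounded, so no regularizer qualifies.

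**Table 1.** Results in games with non-negative weighted regret.

| | Two-player and polymatrix games | General games |
|---|---|---|
| [APFS22, ZDW25] | OMD converges pointwise if there are finitely many equilibria | Same |
| [LMP+24, LBA+26] | OFTRL converges pointwise if the game is harmonic | OFTRL approaches the equilibrium set if the game is harmonic |
| This paper | OMD and OFTRL always converge pointwise | OFTRL can stay away from all equilibria forever |

We show that pairwise interaction decides the matter. In polymatrix games, which include all two-player games, both algorithms converge pointwise whatever the equilibrium set looks like (Theorem 6.1). Beyond this class, OFTRL need not produce even one good iterate. This happens for every regularizer (Theorem 7.1), for OMWU with only three players (Theorem 7.2), and for OMWU from most initializations of a game with a unique equilibrium (Theorem 7.3). So OMD and OFTRL differ on these games in whether they find an equilibrium at all.

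## 2 Related Works

**Pointwise convergence.** For two-player zero-sum games, see [DP19, WLZL21] and, for OMWU without uniqueness, [HAM21]. In harmonic games, OFTRL approaches the equilibrium set [LMP+24]. It converges linearly under a regularity condition that all harmonic polymatrix games satisfy [LBA+26]. In these pointwise results, the limit solves the Minty variational inequality. Non-negative weighted regret only says that *some* Minty solution exists. Under that hypothesis, the cluster points of the Euclidean optimistic and extragradient methods are known to be equilibria [AN25]. Convergence of the whole sequence is known for a centralized method that projects onto all past cutting planes [YH15]. To our knowledge, Theorem 6.1 is new even for projected optimistic gradient ascent in bimatrix games.

**Failures of FTRL.** Cai et al. [CFG+24] showed that the long memory of OFTRL makes its last iterate arbitrarily slow in zero-sum games. Our counterexamples use their observation that a poor cumulative score can hide a profitable action. Plain FTRL can fail to converge in constrained optimization [APPS26], and OMWU can cycle with large regret in general-sum games [DEEK26]. Our examples lie in a class where optimism keeps regret bounded and OMD provably succeeds. Spiralling onto a closed curve of rest points is a classical device for gradient flows; see [AMA05].

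## 3 Preliminaries

### 3.1 Normal-Form Game

There are $n\ge2$ players, with finite action sets $A_i$ and utilities $u_i$ in $[-1,1]$. Mixed profiles form the polytope $X=\prod_i\Delta(A_i)$. The payoff vector of player $i$ is $v_i(x)=(u_i(a,x_{-i}))_{a\in A_i}$. A game is *polymatrix* if $u_i(a)=\sum_{j\ne i}u_{ij}(a_i,a_j)$. In that case $v$ is affine.

### 3.2 Solution Concepts

The Nash gap is
$$\operatorname{Gap}(x)=\max_i\max_{a\in A_i}\,[u_i(a,x_{-i})-u_i(x)].$$
A profile is an $\epsilon$-approximate Nash equilibrium if its gap is at most $\epsilon$, and a Nash equilibrium if its gap is zero.

## 4 No-regret Learning

The regret of player $i$ is $\mathrm{Reg}_i^T=\max_{p\in\Delta(A_i)}\sum_{t=1}^T\langle v_i(x^t),p-x_i^t\rangle$. Each player has a constant learning rate $\eta_i>0$ and a regularizer $R_i$. Throughout, $R_i$ is continuous on $\Delta(A_i)$ and $1$-strongly convex for $\|\cdot\|_1$. We write $v^t$ for the feedback in round $t$.

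**OMD.** Let $D_{R_i}$ be the Bregman divergence. From any $x^0=g^0$, set
$$x_i^t=\arg\max_{p\in\Delta(A_i)}\ \eta_i\langle v_i^{t-1},p\rangle-D_{R_i}(p,g_i^{t-1}),\qquad g_i^t=\arg\max_{p\in\Delta(A_i)}\ \eta_i\langle v_i^{t},p\rangle-D_{R_i}(p,g_i^{t-1}).$$

**OFTRL.** From any scores $Z^0=Y^0$, set
$$x_i^t=\arg\max_{p\in\Delta(A_i)}\ \langle Z_i^t,p\rangle-R_i(p),\qquad Z_i^{t+1}=Y_i^t+\eta_iv_i^t,\qquad Y_i^{t+1}=Y_i^t+\eta_iv_i^{t+1}.$$
The *standard start* is $Y^0=0$. With negative entropy this is OMWU, and we call $x^0$ its *prior*.

**Corruption.** Normally $v^t=v(x^t)$. Under *finite corruption* [TIL24, ZDW25], the players use profiles $\tilde x^t$ with $\sum_t\|\tilde x^t-x^t\|_1<\infty$ and observe $v^t=v(\tilde x^t)$.

## 5 Games with Non-negative Weighted Regret

**Definition 5.1** ([ZDW25]). A game has *non-negative weighted regret* if there are weights $m_i>0$ such that $\sum_im_i\mathrm{Reg}_i^T\ge0$ for every finite sequence of profiles. It has *non-negative regret* if all weights can be taken to be one.

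The following duality is known; see [AFSZ25].

**Lemma 5.2.** *A game has non-negative weighted regret with weights $m$ if and only if some $x^*\in X$, called a Minty point, satisfies*
$$W(x):=\sum_im_i\langle v_i(x),x_i^*-x_i\rangle\ge0\qquad\text{for all }x\in X.\tag{1}$$

*Proof.* Summing (1) over rounds gives one direction. Conversely, apply the definition to sequences of pure profiles. It gives $\max_{p\in X}\mathbb E_{a\sim\pi}\sum_im_i[u_i(p_i,a_{-i})-u_i(a)]\ge0$ for every rational distribution $\pi$, and hence for every $\pi$. By the minimax theorem, one $p=x^*$ works for all pure $a$. Average over $a\sim x$. ∎

An equilibrium need not be a Minty point. Suppose two players each lose $1$ when both choose their first action, and get $0$ otherwise. The equilibria form two edges of the square, and only their common corner is a Minty point.

We use the learning rates of [ZDW25]:
$$\max_i\eta_i\le\frac1{4(n-1)}\sqrt{\frac{\min_im_i}{\max_im_i}}.\tag{2}$$

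## 6 Convergence with Pairwise Interactions

**Theorem 6.1.** *Consider a polymatrix game with non-negative weighted regret, and let (2) hold. Suppose that either*

- *all players use OMD with regularizers that are continuously differentiable on their simplices, or*
- *all players use OFTRL with Hölder continuous regularizers.*

*Then, from every initialization and under every finite corruption, $x^t$ converges to a Nash equilibrium.*

The second case covers the entropy, the Tsallis entropies and every smooth regularizer. The proof uses only that $X$ is a polytope and $v$ is affine. For small learning rates, it therefore also applies to two-player extensive-form games in sequence form.

The usual argument shows that play cannot *leave* a cluster point, and it needs that point to be a Minty point. We show instead that play cannot *return* to a cluster point $q$. A return requires $q$ to outperform $x^*$ along the way. Because $v$ is affine, this advantage is bounded by the weight placed on choices that are strictly inferior at $q$. Both algorithms discard those choices too quickly.

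For general games, OFTRL converges if finiteness is imposed on all *subgames*, that is, on all restrictions to non-empty subsets of actions.

**Theorem 6.2.** *Consider a game with non-negative weighted regret in which every subgame has finitely many Nash equilibria. Under (2) and finite corruption, OFTRL converges to a Nash equilibrium.*

Both theorems are proved in Appendix A.

## 7 Non-convergence beyond Pairwise Interactions

In this section there is no corruption, all weights equal one, and the players share a learning rate $\eta$.

**Theorem 7.1.** *For every regularizer $R$ on two actions, there are $\epsilon_0,\eta_0>0$ and a ten-player, two-action game with non-negative regret with the following property. If all players use OFTRL with $R$, the standard start and any $\eta\le\eta_0$, then $\operatorname{Gap}(x^t)\ge\epsilon_0$ for all $t$.*

For OMWU, three players suffice. By Theorem 6.1 this number is optimal.

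**Theorem 7.2.** *Let $\eta^\circ\in(0,1/8]$. There are $\epsilon_0>0$ and a three-player, eight-action game with non-negative regret in which OMWU satisfies*

- *$\operatorname{Gap}(x^t)\ge\epsilon_0$ for all $t$, from the uniform prior and for every $\eta\in(0,1/8]$;*
- *$\liminf_t\operatorname{Gap}(x^t)\ge\epsilon_0$ for $\eta=\eta^\circ$, from every prior in a neighborhood of the uniform one.*

Neither uniqueness of the equilibrium nor a random initialization prevents the failure.

**Theorem 7.3.** *Let $\eta^\circ\in(0,1/24]$ and $\alpha>0$. There are $\epsilon_0>0$ and a seven-player, seven-action game with non-negative regret and a unique Nash equilibrium in which OMWU satisfies*

- *$\operatorname{Gap}(x^t)\ge\epsilon_0$ for all $t$, from the uniform prior and for every $\eta\in(0,1/24]$;*
- *$\liminf_t\operatorname{Gap}(x^t)\ge\epsilon_0$ for $\eta=\eta^\circ$, from all priors outside an $\alpha$ fraction of the volume of $X$.*

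The ranges of $\eta$ in the last two theorems are exactly those allowed by (2). In the game of Theorem 7.3, OMD with smooth regularizers converges to the equilibrium from every initialization [ZDW25].

All three constructions use one mechanism. The players follow a cycle, as in rock–paper–scissors, at a stake that other players control. The stake fades fast enough that optimism cannot shrink the cycle to its center, but slowly enough that play keeps going around. We then add *bait* actions. Some bait is profitable at every point of the cycle, but each bait loses on average. OFTRL ranks actions by cumulative payoff, so it ignores them all. The proofs are in Appendices B and C.

## 8 Conclusion and Future Directions

With pairwise interactions, non-negative weighted regret alone gives pointwise convergence of OMD and OFTRL. With three-way interactions, it does not guarantee that OFTRL ever comes close to an equilibrium.

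Theorem 6.1 gives no rate, and the constants $\epsilon_0$ in Section 7 are small and not optimized. Our statements about non-uniform priors let the game depend on $\eta^\circ$. We do not know whether this dependence can be removed, or whether Theorem 7.3 holds with three players.

## References

- [AFSZ25] I. Anagnostides, G. Farina, T. Sandholm, B. H. Zhang. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432.
- [AMA05] P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.
- [AN25] S. Arefizadeh, A. Nedić. On non-monotone variational inequalities. arXiv:2510.02724.
- [APFS22] I. Anagnostides, I. Panageas, G. Farina, T. Sandholm. On last-iterate convergence beyond zero-sum games. ICML 2022.
- [APPS26] I. Anagnostides, I. Panageas, N. Patris, T. Sandholm. Follow the regularized leader does not converge in constrained optimization. arXiv:2610.35004.
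- [CFG+24] Y. Cai et al. Fast last-iterate convergence of learning in games requires forgetful algorithms. NeurIPS 2024.
- [DEEK26] Y. Dagan, N. Eisen, L. Erez, T. Koren. Optimistic Hedge in general-sum games: fundamental limits and regret bounds via temporal approximation. arXiv:2611.07078.
- [DGP09] C. Daskalakis, P. Goldberg, C. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM J. Comput.*, 2009.
- [DP19] C. Daskalakis, I. Panageas. Last-iterate convergence: zero-sum games and constrained min-max optimization. ITCS 2019.
- [HAM21] Y.-G. Hsieh, K. Antonakopoulos, P. Mertikopoulos. Adaptive learning in continuous games: optimal regret bounds and convergence to Nash equilibrium. COLT 2021.
- [LBA+26] J. Lazarsfeld et al. Linear last-iterate convergence rates for optimistic learning in harmonic games. arXiv:2610.18560.
- [LMP+24] D. Legacci, P. Mertikopoulos, C. Papadimitriou, G. Piliouras, B. Pradelski. No-regret learning in harmonic games: extrapolation in the face of conflicting interests. arXiv:2412.20203.
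- [RS13] A. Rakhlin, K. Sridharan. Optimization, learning, and games with predictable sequences. NeurIPS 2013.
- [TIL24] T. Tsuchiya, S. Ito, H. Luo. Corrupted learning dynamics in games. Preprint, 2024.
- [WLZL21] C.-Y. Wei, C.-W. Lee, M. Zhang, H. Luo. Linear last-iterate convergence in constrained saddle-point optimization. ICLR 2021.
- [YH15] M. Ye, Y. He. A double projection method for solving variational inequalities without monotonicity. *Comput. Optim. Appl.*, 2015.
- [ZDW25] N. Zhou, J. Dong, B. Wang. Pointwise convergence in games with conflicting interest. arXiv:2505.15454.

## A Analysis for OMD and OFTRL

Put
$$h(x)=\sum_i\frac{m_i}{\eta_i}R_i(x_i),\qquad V(x)=(m_iv_i(x))_i,\qquad\|x\|^2=\sum_i\frac{m_i}{\eta_i}\|x_i\|_1^2.$$
Then $h$ is $1$-strongly convex and $W(x)=\langle V(x),x^*-x\rangle$. We have $\|v_i(x)-v_i(x')\|_\infty\le\sum_{j\ne i}\|x_j-x_j'\|_1$, so Cauchy–Schwarz and (2) give
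$$\|V(x)-V(x')\|_*\le\tfrac14\|x-x'\|.$$
Let $V^t=(m_iv_i^t)_i$. The errors $e_t=\|V^t-V(x^t)\|_*$ are summable.

For OMD, let $y^t=\nabla h(g^t)$. For OFTRL, let $y^t$ and $z^t$ be the scores $Y^t$ and $Z^t$ with block $i$ multiplied by $m_i/\eta_i$, and let $g^t$ maximize $\langle y^t,\cdot\rangle-h$ on $X$. For OMD, $g^t$ has this maximizing property too. Hence in both cases
$$D_t(p):=h(p)-h(g^t)-\langle y^t,p-g^t\rangle\ \ge\ \tfrac12\|p-g^t\|^2.$$

The first lemma is the standard analysis of optimism [RS13, APFS22, ZDW25]. It does not require $V$ to be affine.

**Lemma A.1.** *For both algorithms:*

*(a) $D_t(x^*)$ converges, and $W(x^t)$, $\|x^t-g^t\|^2$ and $\|x^t-g^{t-1}\|^2$ are summable. In particular, $x^{t+1}-x^t\to0$.*

*(b) Without corruption, $D_t(x^*)+\sum_{r=1}^tW(x^r)\le D_0(x^*)$.*

*(c) If $x^t$ converges, its limit is a Nash equilibrium.*

*Proof.* Let $a_0=0$, $a_t=\|V^t-V^{t-1}\|_*$ and $b_t=\|x^t-g^{t-1}\|$. The points $x^t$ and $g^t$ maximize strongly concave functions that differ by $\langle V^t-V^{t-1},\cdot\rangle$, so $\|x^t-g^t\|\le a_t$. We claim that
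$$D_t(x^*)-D_{t-1}(x^*)\le\langle V^t,x^t-x^*\rangle+\tfrac12a_t^2-\tfrac12b_t^2.\tag{3}$$
For OMD, add the three-point inequalities
$$\langle V^t,x^*-g^t\rangle\le D_{t-1}(x^*)-D_t(x^*)-D_h(g^t,g^{t-1}),$$
$$\langle V^{t-1},g^t-x^t\rangle\le D_h(g^t,g^{t-1})-\tfrac12\|g^t-x^t\|^2-\tfrac12b_t^2$$
to $\langle V^t-V^{t-1},g^t-x^t\rangle\le\frac12a_t^2+\frac12\|g^t-x^t\|^2$. For OFTRL, write $D_t(p)=h(p)+h^*(y^t)-\langle y^t,p\rangle$. Smoothness of $h^*$ and strong convexity of $h$ give
$$h^*(y^t)\le h^*(z^t)+\langle y^t-z^t,x^t\rangle+\tfrac12a_t^2,\qquad h^*(y^{t-1})\ge h^*(z^t)+\langle y^{t-1}-z^t,x^t\rangle+\tfrac12b_t^2.$$
Subtracting proves (3).

Next, $a_t\le\frac14(b_t+a_{t-1})+e_t+e_{t-1}$. So $\Psi_t=D_t(x^*)+\frac12a_t^2$ satisfies
$$\Psi_t\le\Psi_{t-1}-W(x^t)-\tfrac5{16}(b_t^2+a_{t-1}^2)+e_t\operatorname{diam}X+3(e_t+e_{t-1})^2.$$
Since $\Psi_t\ge0$ and $W\ge0$, this gives (a) and (b).

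For OMD, first-order optimality says that
$$x^t\text{ maximizes }\langle c^t,\cdot\rangle\text{ on }X,\quad\text{where }c^t=V^{t-1}-\nabla h(x^t)+\nabla h(g^{t-1})=V(x^t)+o(1).\tag{4}$$
For OFTRL, $x^t$ maximizes $\langle z^t/t,\cdot\rangle-h/t$, and $x^t\to q$ implies $z^t/t\to V(q)$. In both cases a limit $q$ maximizes $\langle V(q),\cdot\rangle$, which proves (c). ∎

The next lemma is the only place where pairwise interaction is used.

**Lemma A.2.** *If $V$ is affine and $W(q)=0$, then $\langle V(x),q-x^*\rangle\le\langle V(q),q-x\rangle$ for all $x\in X$.*

*Proof.* The point $q$ minimizes $W$. So the derivative of $W$ at $q$ in the direction $x-q$ is non-negative:
$$\langle V(x)-V(q),x^*-q\rangle-\langle V(q),x-q\rangle\ge0.$$
Now use $\langle V(q),x^*-q\rangle=W(q)=0$. ∎

### Proof of Theorem 6.1

Let $q$ be a cluster point of $x^t$. By Lemma A.1, $W(q)=0$, and it suffices to show that $x^t\to q$. Suppose not.

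Call a vertex $a$ of $X$ *inferior* if $\langle V(q),a-q\rangle<0$. Choose $\rho,\gamma>0$ so small that $\|x^t-q\|>\rho$ infinitely often, and that every $x$ in $U=\{x\in X:\|x-q\|\le2\rho\}$ satisfies
$$2x-q\in X,\qquad\langle V(x),a-q\rangle\le-\gamma\quad\text{for all inferior }a.$$
The first condition can be met because $X$ is a polytope.

Let $t\to\infty$ along a subsequence with $x^t\to q$. Let $s<t$ be the last earlier round with $\|x^s-q\|>\rho$. Then $s\to\infty$. Since the steps vanish, $t-s\to\infty$, and eventually $x^r,g^r\in U$ for all $s\le r\le t$. Below, $C$ denotes constants independent of $r,s,t$.

**Step 1: the cost of returning.** By the definition of $D$,
$$D_s(q)=D_t(q)+\big[D_s(x^*)-D_t(x^*)\big]+\langle y^t-y^s,q-x^*\rangle.$$
The left side is at least $\rho^2/2-o(1)$, and the bracket tends to zero. Comparing the maximizer $g^t$ with $2g^t-q$ gives
$$D_t(q)\le h(q)+h(2g^t-q)-2h(g^t)\to0.$$

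For OFTRL, $y^r-y^{r-1}=V^r$. For OMD, $y^r-y^{r-1}=V^r-N^r$, where $N^r$ is an outer normal to $X$ at $g^r$. The point $g^r$ is the midpoint of $q$ and $2g^r-q$, so $\langle N^r,q-g^r\rangle=0$. Thus $\langle N^r,q-x^*\rangle=\langle N^r,g^r-x^*\rangle\ge0$.

For both algorithms, Lemma A.2 and the summability of $e_r$ now give
$$\frac{\rho^2}2\le\sum_{r=s+1}^t\ell_r+o(1),\qquad\ell_r:=\langle V(q),q-x^r\rangle.\tag{5}$$

**Step 2: bounding the sum.** Write $2x^r-q=\sum_a\pi_a^r\,a$ as a convex combination of vertices. Then
$$\ell_r\le C\sum_{a\text{ inferior}}\pi_a^r.$$
Moreover, the points $x^r-\frac12\pi_a^r(a-q)$ and $x^r+\frac12(a-q)$ lie in $X$. Fix an inferior vertex $a$.

For OMD, eventually $\langle c^r,a-q\rangle<0$ for all $s\le r\le t$. By (4), this forces $\pi_a^r=0$. Hence $\ell_r\le0$, which contradicts (5).

For OFTRL, comparing $x^s$ with $x^s+\frac12(a-q)$ gives $\langle z^s,a-q\rangle\le C$. Since $z^r-z^s=\sum_{j=s}^{r-1}V^j+V^{r-1}-V^{s-1}$, we get
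$$\langle z^r,a-q\rangle\le C-\gamma(r-s).$$
Let $\beta\in(0,1)$ be a Hölder exponent of $h$. Comparing $x^r$ with $x^r-\frac12\pi_a^r(a-q)$ gives
$$\pi_a^r\big(\gamma(r-s)-C\big)\le C(\pi_a^r)^\beta.$$
Therefore $\ell_r\le C(1+r-s)^{-p}$, where $p=1/(1-\beta)>1$.

Fix an integer $J$. Since the steps vanish, $\ell_r\le\ell_{s+J}+o(1)$ for $s<r\le s+J$. Consequently
$$\sum_{r=s+1}^t\ell_r\le CJ^{1-p}+C\sum_{j>J}j^{-p}+o(1),$$
with $C$ independent of $J$. For large $J$ this contradicts (5). ∎

### Proof of Theorem 6.2

Let $x^{t_k}\to q$, and let $a,b$ be in the support of $q_i$. Whenever $x_i^t$ gives both actions probability at least $\pi>0$, moving this mass between them shows that
$$\pi\,|Z_i^t(a)-Z_i^t(b)|\le\max R_i-\min R_i.$$
For each fixed $j$, Lemma A.1(a) gives $x^{t_k+j}\to q$, and so $Z_i^{t_k+j}-Z_i^{t_k}\to j\eta_iv_i(q)$. As $j$ is arbitrary, $a$ and $b$ have equal payoffs at $q$.

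Every cluster point is thus an equilibrium of the subgame on its support, so there are finitely many. The cluster set of a bounded sequence with vanishing steps is connected. Hence $x^t$ converges, and Lemma A.1(c) applies. ∎

## B Analysis for Arbitrary Regularizers

All our games are built in the following way. Each player has a strategy $x_i^*$ that earns exactly zero against everything, and $\sum_iu_i\le0$. Then (1) holds with unit weights and $W=-\sum_iu_i$. At a Nash equilibrium every $u_i$ is non-negative, so
$$u_i(x)=0\text{ for all }i,\qquad W(x)=0.\tag{6}$$

### Proof of Theorem 7.1

Describe a mixed strategy by the probability of the first action. Describe scores by the difference between the two actions. OFTRL then plays $Q(Z^t)$, where $Q=(R^*)'$ is non-decreasing and $1$-Lipschitz, and
$$\int_{-\infty}^0Q=R(0)-\min R<\infty.$$
After swapping the two actions if necessary, $Q(0)>0$. Let $\pi=Q(0)/2$. The constants $C,c>0$ below depend only on $R$.

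**The game.** There are four *clocks* with strategies $c_1,\dots,c_4$, two *coins* with strategies $\pi+\xi_1$ and $\pi+\xi_2$, and four *baits* with strategies $b_1^\pm,b_2^\pm$. Let $f=c_1c_2/2$. The utilities are
$$\begin{aligned}
\text{each clock:}\quad&-\delta c_1c_2c_3c_4,\\
\text{coin 1:}\quad&f\xi_1\xi_2-\kappa\xi_1(b_1^+-b_1^-),\\
\text{coin 2:}\quad&-f\xi_1\xi_2-\kappa\xi_2(b_2^+-b_2^-),\\
\text{bait }(i,\pm):\quad&b_i^\pm\big(\kappa(\pm\xi_i-\theta)-f\big).
\end{aligned}$$
We will choose $\theta,\delta\in(0,1]$, then $\kappa\le1/4$, then $\eta_0\le1/36$. The utilities lie in $[-1,1]$ and (2) holds.

Setting one's own variable $c_j$, $\xi_i$ or $b_i^\pm$ to zero earns zero. If $b$ is the sum of the four bait variables, then
$$W=4\delta c_1c_2c_3c_4+(\kappa\theta+f)b\ge0.$$
Let $\mathcal Z$ be the compact set of profiles with equal clocks and $\|\xi\|_\infty\ge2\theta$. By (6), an equilibrium in $\mathcal Z$ would have $f=b=0$, and then some bait would gain at least $\kappa\theta$. So $\epsilon_0=\min_{\mathcal Z}\operatorname{Gap}>0$. It remains to show that play stays in $\mathcal Z$.

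**Step 1: bounded scores.** Let $Y^t,Z^t\in\mathbb R^2$ be the scores of the coins, and let $E(y)=\sum_{i=1}^2(R^*(y_i)-\pi y_i)$. This function is convex and coercive, and $\nabla E(Z^t)=\xi^t$. By symmetry the clocks always agree. Lemma A.1(b) shows that $Y^t$ and $Z^t$ stay in a ball that depends only on $R$, and that
$$\sum_t(\eta f_t)^2\le C\eta/\delta.\tag{7}$$
Since $\nabla E(0)\ne0$, we can fix $E_0\in(\min E,E(0))$. Choose $\theta$ so that $\|\nabla E\|_\infty\ge2\theta$ on the part of this ball where $E\ge E_0$.

**Step 2: the stake varies slowly.** Let $\bar c_t$ be the common clock value. For $t\ge1$ the clock score changes by $-\eta\delta(2\bar c_t^3-\bar c_{t-1}^3)$, and for $t=0$ by $-\eta\delta\bar c_0^3$. By induction, $\bar c_t>0$ and
$$|\bar c_{t+1}-\bar c_t|\le10\eta\delta\bar c_t^3\le\bar c_t/2.$$
Hence $|1/f_{t+1}-1/f_t|\le C\eta\delta$ and $1/f_t\le C(1+\delta\eta t)$.

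**Step 3: the baits are ignored.** Let $b^t$ be the value of $b$ in round $t$, and let $S_T=\eta\kappa\sum_{t=0}^Tb^t$. Suppose that $S_T\le1$, which is true for $T=0$. The feedback of the coins, multiplied by $\eta$, is
$$w^t=\eta f_t(\xi_2^t,-\xi_1^t)+O(\eta\kappa b^t),\tag{8}$$
and $w^t=Y^t-Y^{t-1}$ for $t\ge1$. Divide by $f_t$ and sum by parts. Steps 1 and 2 give
$$\Big\|\eta\sum_{r=1}^t\xi^r\Big\|_\infty\le C(1+\delta\eta t)\qquad(t\le T).$$
Choose $\delta$ so that $C\delta\le\theta/2$ here. Also $f_r\ge c/(1+\eta r)$. So in every round $t\le T+1$, each bait has score at most $C-\kappa\theta\eta t/2-c\log(1+\eta t)$. Comparing the resulting sum with an integral,
$$S_{T+1}\le4\kappa+4\int_0^\infty Q\big(C-\theta\tau/2-c\log(1+\tau/\kappa)\big)\,d\tau=:S(\kappa).$$
By dominated convergence, $S(\kappa)\to0$ as $\kappa\to0$. For small $\kappa$, induction gives $S_T\le S(\kappa)\le1$ for all $T$.

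**Step 4: the cycle does not shrink.** Since $\nabla E$ is Lipschitz,
$$E(Y^t)-E(Y^{t-1})=\langle\xi^t,w^t\rangle+O(\|w^t\|^2+\|w^{t-1}\|^2).$$
By (8), $\langle\xi^t,w^t\rangle=O(\eta\kappa b^t)$. Sum over rounds, and use (7) and $Z^{t+1}-Y^t=O(\eta)$, to get
$$|E(Z^t)-E(0)|\le C\big(S(\kappa)+\eta/\delta\big).$$
Choose $\kappa$ and then $\eta_0$ so that the right side is at most $E(0)-E_0$. Then $\|\xi^t\|_\infty\ge2\theta$ for all $t$. ∎

## C Analysis for OMWU

We prove Theorems 7.2 and 7.3 together, with $n\in\{3,7\}$. Player indices are taken modulo $n$.

### C.1 The games

Each player has a set $\mathcal C$ of *core* actions, three *baits* $1',2',3'$, and a *starter* $s$. The core contains the rock–paper–scissors game
$$K=\begin{pmatrix}0&1&-2\\-1&0&2\\2&-2&0\end{pmatrix}$$
on the actions $1,2,3$. The remaining data are as follows.

| | Core $\mathcal C$ | $p^*\in\Delta(\mathcal C)$ | Stake $F(p)$ |
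|---|---|---|---|
| $n=3$ | $\{0,1,2,3\}$ | $(1,2,2,1)/6$ | $0.255-p(0)$ |
| $n=7$ | $\{1,2,3\}$ | $(2,2,1)/5$ | $\gamma-p(1)^2p(2)^2p(3)$ |

Here $1/243<\gamma<16/3125$. For $n=3$, give $K$ a zero row and column for action $0$. In both cases $K$ is skew-symmetric and $Kp^*=0$.

For a mixed strategy $x_i$, let $p_i\in\mathbb R^{\mathcal C}$ list the probabilities of the core actions. Let $\beta_i\in\mathbb R^{\mathcal C}$ list those of the corresponding baits, with entry zero for action $0$. Let $\sigma_i=x_i(s)$ and $\chi_i=p_i-\|p_i\|_1p^*$.

The monomial in $F$ has $n-2$ factors. Define $F_{ij}=F_{ji}$ by reading these factors from the $n-2$ players other than $i$ and $j$, one factor from each, in increasing order. The utilities are
$$\begin{aligned}
u_i(x)={}&\tfrac18\langle\chi_i,\chi_{i+1}-\chi_{i-1}\rangle-\mu\sigma_i-\big(\tfrac14\sigma_{i+1}+\delta\theta\big)\|\beta_i\|_1\\
&+\frac\delta{n-1}\sum_{j\ne i}\big(F_{ij}\,p_i^\top Kp_j+\beta_i^\top Kp_j+p_i^\top K\beta_j\big).
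\end{aligned}$$
The first term synchronizes the players, and the starter suppresses the baits in the early rounds. Each $u_i$ is affine in every player's strategy, so this defines a finite game. Its utilities lie in $[-1,1]$ when $\theta\le1$ and $\delta\le\mu\le1/4$.

The strategy $p^*$ always earns zero. By skew-symmetry,
$$W=-\sum_iu_i=\sum_i\Big(\mu\sigma_i+\big(\tfrac14\sigma_{i+1}+\delta\theta\big)\|\beta_i\|_1\Big)\ge0.$$
So the game has non-negative regret.

Let $\mathcal T=\{z\in\mathbb R^{\mathcal C}:\langle p^*,z\rangle=0\}$ and $\Pi z=z-\langle p^*,z\rangle\mathbf 1$. The core part of $v_i$ is
$$\tfrac18\Pi(\chi_{i+1}-\chi_{i-1})+\frac\delta{n-1}K\sum_{j\ne i}(F_{ij}p_j+\beta_j)\ \in\ \mathcal T.\tag{9}$$

Let $\mathcal S=\{p\in\Delta(\mathcal C):F(p)\ge0\}$. For $n=3$, impose also the condition $p(1)^2p(2)^2p(3)\le1.05\,p(0)^5$. We claim that $Kp\ne0$ on $\mathcal S$.

- For $n=7$, $Kp=0$ forces $p=p^*$, and $F(p^*)<0$.
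- For $n=3$, $Kp=0$ and $p(0)\le0.255$ give $p(1)^2p(2)^2p(3)=16\big((1-p(0))/5\big)^5>1.08\,p(0)^5$.

Since $\langle p^*,Kp\rangle=0$, a non-zero $Kp$ has a positive entry. By compactness we can fix $\theta\in(0,1]$ with $\max_a(Kp)(a)\ge2\theta$ on $\mathcal S$.

Let $\mathcal Z$ be the compact set of profiles in which all players use the same strategy, and its core part is a non-negative multiple of a point of $\mathcal S$.

**Lemma C.1.** *For $\delta>0$ we have $\epsilon_0:=\min_{\mathcal Z}\operatorname{Gap}>0$. If $n=7$ and $\delta$ is small, the only Nash equilibrium has every player at $p^*$.*

*Proof.* By (6), an equilibrium uses only core actions and pays zero. If it were in $\mathcal Z$, some bait would pay at least $\delta\theta$. This proves the first claim.

At an equilibrium, $p^*$ is a best response, so the vectors (9) vanish. Let $D=\max_{j,k}\|p_j-p_k\|$. Then
$$\tfrac18\Pi(p_{i+1}-p_{i-1})+\delta F(p_1)Kp_1=O(\delta D)\quad\text{for all }i.$$
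Subtract the average over $i$. Since $\Pi$ is injective on vectors with zero sum, $p_{i+1}-p_{i-1}=O(\delta D)$. As $n$ is odd, steps of two reach all players. So $D=O(\delta D)$, and $D=0$ for small $\delta$.

The common strategy $p$ satisfies $F(p)Kp=0$ and $p\notin\mathcal S$. For $n=7$, this gives $Kp=0$, and hence $p=p^*$. ∎

### C.2 The mean score

Add constants to the initial scores so that their core parts lie in $\mathcal T$. By (9) they stay there. Let $y^t$ and $z^t$ be the averages over players of the core parts of $Y_i^t$ and $Z_i^t$. Let $\Lambda$ be the softmax map on $\mathbb R^{\mathcal C}$, and set
$$q^t=\Lambda(z^t),\qquad f_t=F(q^t),\qquad e_t=\max_i\|x_i^t-q^t\|_1,\qquad\lambda=\eta\delta.$$

Fix a compact set $\mathcal P$ of fully mixed priors that contains the uniform prior, and on which $q^0\in\mathcal S$ and $f_0>0$.

- For $n=3$, take a small closed neighborhood of the uniform prior.
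- For $n=7$, the priors with $q^0=p^*$ form a null set. Take $\mathcal P$ disjoint from this set and of relative volume at least $1-\alpha$. The monomial in $F$ attains its maximum $16/3125$ only at $p^*$. So $f_0>0$ on $\mathcal P$ once $\gamma$ is close enough to this maximum.

From now on the prior lies in $\mathcal P$. Constants may depend on $\mathcal P$ and $\gamma$, but not on $\eta$, $\mu$, $\delta$ or time.

By Lemma A.1(b), $\sum_i\log\sum_ae^{Y_i^t(a)}$ never exceeds its initial value. Each term is non-negative, because a vector in $\mathcal T$ has a non-negative entry. So all scores are bounded above, and all core score vectors lie in a fixed closed ball $\mathcal K\subset\mathcal T$. Every softmax denominator lies in $[1,C]$.

Let $w^t$ be $\eta$ times the average of (9) over players in round $t$. The synchronizing terms cancel. So $w^t$ lies in the range of $K$, and
$$w^t=\lambda f_tKq^t+O(\lambda e_t),\qquad y^t-y^{t-1}=w^t,\qquad z^{t+1}-z^t=2w^t-w^{t-1}.\tag{10}$$
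The last two identities hold for $t\ge1$, and $z^1-z^0=w^0$.

For $n=3$, the ratio $q^t(1)^2q^t(2)^2q^t(3)/q^t(0)^5$ is constant, because its logarithm is a linear function of $z^t$ that vanishes on the range of $K$. In both cases, therefore, $f_t\ge0$ implies $q^t\in\mathcal S$.

Define
$$S_T=\lambda\sum_{t=0}^T(1+\lambda t)^2e_t.$$

**Lemma C.2.** *There is a constant $\kappa>0$ with the following property. If $\lambda\le\kappa$ and $S_T\le\kappa$, then for all $t\le T$,*
$$f_t>0,\qquad\Big\|\lambda\sum_{r=1}^tKq^r\Big\|\le C(1+\lambda^2t).$$

*Proof.* Let $\Phi=F\circ\Lambda$. For $n=3$, the gradient $\nabla\Phi(z)$ is a multiple of $(1,0,0,0)-\Lambda(z)$. For $n=7$, it is a multiple of $p^*-\Lambda(z)$. In both cases
$$\langle\nabla\Phi(z),K\Lambda(z)\rangle=0.$$
By (10), $\langle\nabla\Phi(z^t),w^t\rangle=O(\lambda e_t)$ and
$$\langle\nabla\Phi(z^t),w^{t-1}\rangle=O\big(\lambda e_{t-1}+\|z^t-z^{t-1}\|\,\|w^{t-1}\|\big).$$
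Let $\bar f_t$ and $\bar e_t$ be the maxima of $|f_r|$ and $e_r$ over $\max(0,t-2)\le r\le t$. Taylor's formula gives
$$|f_{t+1}-f_t|\le C\lambda^2\bar f_t^{\,2}+C\lambda\bar e_t.\tag{11}$$

Let $B=1+\max_{\mathcal P}1/f_0$. We show by induction that $f_t>0$, that $1/f_t\le B(1+\lambda t)$, and that consecutive values of $f$ differ by a factor of at most two. Assume this up to round $t\le T$. Then $\bar f_t\le4f_t$, and (11) gives
$$|f_{t+1}-f_t|/f_t\le C\lambda^2+C\kappa\le\tfrac12$$
for small $\kappa$. So $f_{t+1}>0$, the ratio bound persists, and
$$\Big|\frac1{f_{t+1}}-\frac1{f_t}\Big|\le C\lambda^2+C\lambda(1+\lambda t)^2\bar e_t.$$
The total variation of $1/f$ up to round $t+1$ is therefore at most $C\lambda^2(t+1)+C\kappa$. For small $\kappa$ this is at most $1+\lambda(t+1)$, which closes the induction.

Finally, (10) gives $\lambda Kq^r=(y^r-y^{r-1})/f_r+O(\lambda e_r/f_r)$. The error terms sum to $O(\kappa)$. Sum the main terms by parts, using the boundedness of $y^r$ and the bound $C(1+\lambda^2t)$ on the variation of $1/f$. ∎

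Let $\nu_t$ be the largest probability that any player puts outside the core in round $t$.

**Lemma C.3.** *There is a constant $c>0$ with the following property. If $\mu$ is small, $0\le\delta\le\mu$ and $S_T\le\kappa$, then for all $t\le T+1$,*
$$\nu_t\le CM_t,\qquad M_t:=e^{-\mu\eta t}+e^{-c/\mu}e^{-\theta\lambda t/2}.$$

*Proof.* The starter has score $Y_i^0(s)-\mu\eta t$. Hence $C^{-1}e^{-\mu\eta t}\le\sigma_i^t\le Ce^{-\mu\eta t}$, and
$$\frac\eta4\sum_{r=1}^{t-1}\sigma_{i+1}^r\ge c\min(\eta t,1/\mu)-C.$$
In round $r$, the bait $a'$ pays $-\sigma_{i+1}^r/4+\delta\big((Kq^r)(a)-\theta+O(e_r)\big)$. By Lemma C.2, its score in round $t$ is at most
$$C+C\lambda^2t-\theta\lambda t-c\min(\eta t,1/\mu).$$
Take $\mu$ so small that $C\lambda\le\theta/2$ and $\mu\le c$, and exponentiate. ∎

Direct summation gives
$$\lambda\sum_{t\ge0}(1+\lambda t)^2M_t\le C\big(\delta/\mu+e^{-c/\mu}\big).\tag{12}$$

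### C.3 Proof of Theorems 7.2 and 7.3

We choose $\mu$ small and then $\delta>0$ small. In both parts below, we prove $S_T\le\kappa$ for all $T$ by induction, starting from $S_0\le2\delta\le\kappa$. Lemma C.2 then gives $q^t\in\mathcal S$ for all $t$.

**The uniform prior.** All players have the same scores in every round, so $e_t=2\nu_t$. If $S_T\le\kappa$, then Lemma C.3 and (12) give
$$S_{T+1}\le C(\delta/\mu+e^{-c/\mu})\le\kappa.$$
This holds uniformly over all $\eta$ allowed by (2). Thus $x^t\in\mathcal Z$ for all $t$. Lemma C.1 gives the first item of both theorems, and uniqueness of the equilibrium for $n=7$.

**All priors in $\mathcal P$.** Now $\eta=\eta^\circ$, and constants may also depend on $\eta^\circ$. Let $d_i^t$ be the core part of $Z_i^t$ minus $z^t$, and let $\Delta^t=(d^t,d^{t-1})$. Then $e_t\le C(\nu_t+\|d^t\|)$.

*Step 1: disagreement contracts.* On the space $\{d\in\mathcal T^n:\sum_id_i=0\}$, define
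$$(N(z)d)_i=\frac\eta8\,\Pi\Lambda'(z)(d_{i+1}-d_{i-1}),\qquad A(z)=\begin{pmatrix}I+2N(z)&-N(z)\\I&0\end{pmatrix}.$$
We have $\chi_i^t=\Lambda(z^t+d_i^t)-p^*+O(\nu_t)$ and $z^{t+1}-z^t=O(\delta)$. Suppose that $S_T\le\kappa$. Expanding (9) and using Lemma C.3, we get for $1\le t\le T$
$$\Delta^{t+1}=A(z^t)\Delta^t+O\big((\delta+\|\Delta^t\|)\|\Delta^t\|+M_t\big).\tag{13}$$

The eigenvalues of $\Pi\Lambda'(z)$ on $\mathcal T$ lie in $(0,1]$. Those of the cyclic difference on families with zero sum are $2\mathrm i\sin(2\pi j/n)$, for $1\le j<n$. They are non-zero because $n$ is odd. So the eigenvalues of $N(z)$ have the form $\mathrm i\omega$ with $0<|\omega|\le\eta/4$. The corresponding eigenvalues of $A(z)$ are
$$\zeta=\tfrac12+\mathrm i\omega\pm\tfrac12\sqrt{1-4\omega^2},\qquad|\zeta|^2=\tfrac12\big(1\pm\sqrt{1-4\omega^2}\big)<1.$$
By compactness, there is $k$ with $\|A(z)^k\|\le1/4$ for all $z\in\mathcal K$.

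Iterate (13) for at most $k$ rounds, staying within the rounds up to $T+1$. Since $\Delta^t$ is bounded and $z^t$ moves by $O(\delta)$, we obtain $\|\Delta^{t+j}\|\le C(\|\Delta^t\|+M_t)$ for $j\le k$. We also obtain constants $r_0,C_1>0$ such that
$$\|\Delta^{t+k}\|\le\tfrac12\|\Delta^t\|+C_1M_t\qquad\text{if }\delta\le r_0\text{ and }\|\Delta^t\|\le r_0.\tag{14}$$

*Step 2: disagreement becomes small.* Consider first $\delta=0$. The game is then polymatrix, so play converges to an equilibrium by Theorem 6.1. All core probabilities are bounded below, so the vectors (9) vanish in the limit. As $n$ is odd, all $\chi_i$ have the same limit.

Lemma C.3 applies with $S_T=0$, and $\Lambda$ restricted to $\mathcal K$ has a Lipschitz inverse. Hence $\limsup_t\|\Delta^t\|\le Ce^{-c/\mu}$. For small $\mu$, each prior therefore has a round $t_1\ge1$ with
$$\|\Delta^{t_1}\|<r_0,\qquad C_1M_{t_1}<r_0/2.$$
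These strict inequalities persist for nearby priors and small $\delta>0$. By compactness, for each fixed small $\mu$ there is $\bar t$ such that, for all small $\delta$, every prior in $\mathcal P$ has such a round $t_1\le\bar t$.

*Step 3: closing the induction.* The sequence $M_t$ decreases, so (14) applies in turn at the rounds $t_1,t_1+k,t_1+2k,\dots$. For small $\mu$ we also have $M_{t+k}\ge\frac34M_t$. It follows that
$$e_t\le C\big(M_t+2^{-(t-t_1)/k}\big)\qquad(t\le T+1).\tag{15}$$
For $t\le t_1$, this holds simply because $e_t\le2$. By (12),
$$S_{T+1}\le Ce^{-c/\mu}+C\delta/\mu+C'\delta,$$
where only $C'$ depends on $\bar t$. Choose $\mu$ so that the first term is at most $\kappa/2$. Then choose $\delta$ so that the other two terms sum to at most $\kappa/2$.

This closes the induction. So $q^t\in\mathcal S$ for all $t$, and (15) gives $e_t\to0$. The distance from $x^t$ to $\mathcal Z$ tends to zero, and therefore $\liminf_t\operatorname{Gap}(x^t)\ge\epsilon_0$. ∎
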